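# Low-Rank Leverage Score Estimates for Khatri-Rao Products: An $R^{3/2}$ Bound and a Matrix Multiplication Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPALS algorithm samples rows of a Khatri-Rao product $\mathbf A\odot\mathbf B$ with $R$ columns by drawing the two indices independently. It uses a rank-one upper bound on the leverage scores whose total mass is $R^2$, while the scores themselves sum to at most $R$. We ask how much of this gap can be closed by upper bounds of low nonnegative rank, which give mixtures of independent draws. We show that rank $R^2$ always suffices for mass $2R^{3/2}$. Conversely, we turn fast matrix multiplication algorithms into Khatri-Rao products for which every upper bound of nonnegative rank $m\ge3$ has mass at least $R^{3/\omega-o(1)}/\ln^2m$, where $\omega\le 9/4$ is the matrix multiplication exponent. The optimal exponent at polynomial rank therefore lies between $4/3$ and $3/2$, and any value below $3/2$ implies $\omega>2$. Polynomial-size mixtures need $R^{1+\Omega(1)}$ samples in the worst case even for a subspace embedding of fixed accuracy and success probability. For Tucker design matrices with any fixed number $K\ge2$ of factors, our bounds match: the optimal worst-case mass is $R^{(K+1)/2}$, up to logarithms, at every polynomial rank $m\ge R^K$.

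## 1 Introduction

Alternating least squares (ALS) computes a rank-$R$ CP decomposition of a three-mode tensor through regression problems whose design matrix is a Khatri-Rao product (KRP) $\mathbf A\odot\mathbf B$. Cheng, Peng, Perros and Liu [6] accelerate these problems by row sampling. Their SPALS algorithm rests on the following inequality between leverage scores:
$$\tau^{\mathbf A\odot\mathbf B}_{i,j}\le\tau_i^{\mathbf A}\tau_j^{\mathbf B}.\tag{1}$$
The right side has rank one as a matrix in $(i,j)$, so the indices can be drawn independently from precomputed tables. Its total mass, which governs the number of samples, is $R^2$ rather than $R$.

No rank-one bound does better in the worst case. If $\mathbf A=\mathbf B=\mathbf I_R$, a bound $f(i)g(j)$ needs $f(i)g(i)\ge1$ for every $i$, so its mass is at least $R^2$ by Cauchy–Schwarz. This obstruction disappears if we allow a sum of $R$ rank-one terms. Such a sum is still easy to sample: pick a term, then draw $i$ and $j$ independently.

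The same repair works for every well-conditioned KRP. If $\mathbf X=\mathbf A\odot\mathbf B$ has unit columns and $\mathbf X^\top\mathbf X\succeq\lambda\mathbf I$, then
$$\tau_{i,j}^{\mathbf X}\le\lambda^{-1}\sum_{r=1}^RA_{ir}^2B_{jr}^2,$$
a bound of mass $R/\lambda$. One might therefore expect that polynomially many terms always give mass $\tilde O(R)$. We show that they always beat $R^2$ by a polynomial factor, but cannot reach $\tilde O(R)$. Our contributions are the following.

1. Every two-factor KRP has a leverage score bound with at most $R^2$ nonnegative rank-one terms and mass at most $2R^{3/2}$. No conditioning assumption is needed (Theorem 3.3).

2. Some two-factor KRPs require mass $R^{3/\omega-o(1)}\ge R^{4/3-o(1)}$, even with $\exp(R^{o(1)})$ terms (Theorem 4.3).

3. The loss is not an artifact of the analysis. For mixtures of $R^C$ product distributions, the exponent $3/\omega$ also bounds the constant in the usual subspace embedding guarantee (Corollary 4.4). At fixed accuracy and success probability, such mixtures still need $R^{1+c}$ samples, where $c>0$ depends on $C$ (Theorem 4.5).

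4. For the factor updates of Tucker decomposition, the upper bound is optimal up to logarithms at every fixed order (Theorem 4.6).

Section 2 collects the tools we use. Section 3 proves the upper bound, and Section 4 proves the lower bounds and treats the Tucker case. Section 5 compares the results with earlier work, and Section 6 discusses what remains open.

## 2 Notation and Background

Matrices are boldface capitals, vectors are boldface lowercase letters, and $[n]=\{1,\dots,n\}$. For $\mathbf A\in\mathbb R^{I\times R}$ and $\mathbf B\in\mathbb R^{J\times R}$, the KRP $\mathbf A\odot\mathbf B$ has entry $A_{ir}B_{jr}$ in row $(i,j)$ and column $r$. Its columns are among those of the Kronecker product $\mathbf A\otimes\mathbf B$.

**Leverage Scores** Let $\mathbf H^{\mathbf X}$ be the orthogonal projector onto the column space of $\mathbf X$. The leverage score of row $x$ is $\tau^{\mathbf X}_x=H^{\mathbf X}_{xx}$. The scores sum to the rank of $\mathbf X$. Every unit vector $\mathbf y$ in the column space satisfies $y_x^2\le\tau_x^{\mathbf X}$.

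**Matrix Multiplication** Let $\operatorname{rk}(N,n)$ be the least $R$ for which there are real linear forms $\alpha_r,\beta_r$ and real numbers $\gamma_{ab,r}$ with
$$(\mathbf P\mathbf Q)_{ab}=\sum_{r=1}^R\gamma_{ab,r}\,\alpha_r(\mathbf P)\beta_r(\mathbf Q)\tag{2}$$
for all $\mathbf P\in\mathbb R^{N\times n}$, $\mathbf Q\in\mathbb R^{n\times N}$ and $a,b\in[N]$. We use the following facts.

- We have $N^2\le\operatorname{rk}(N,n)\le N^2n$ and $\operatorname{rk}(n,n)=n^{\omega+o(1)}$. The exponent $\omega$ is the same over $\mathbb R$ and $\mathbb C$ [5].
- We have $\omega\le9/4$ [18]; see also [8]. This is used only to evaluate $3/\omega$.
- We have $\operatorname{rk}(n^6,n)\le n^{12+o(1)}$, by Coppersmith's rectangular multiplication theorem [7].

**Hypercontractivity** For $\rho\in[0,1]$, let $\mathbb E_\rho$ denote expectation over pairs $u,v\in\{\pm1\}^d$ with density $\prod_l(1+\rho u_lv_l)$ relative to the uniform distribution. The characters $\chi_F(u)=\prod_{l\in F}u_l$ satisfy $\mathbb E_\rho\,\chi_F(u)\chi_F(v)=\rho^{|F|}$. The two-function form of Bonami's inequality [4, 17] states that
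$$\mathbb E_\rho\, f(u)g(v)\le\|f\|_{1+\rho}\|g\|_{1+\rho},\tag{3}$$
where the norms are taken under the uniform probability measure.

## 3 Low-rank Leverage Score Estimation for Khatri-Rao Product

We first define the estimates we study and show that their mass determines the sampling guarantee up to a logarithm. We then construct an estimate of mass $2R^{3/2}$.

### 3.1 Envelopes and Row Sampling

**Definition 3.1** (Envelope). *An $m$-envelope of a nonnegative array $T$ on $[I]\times[J]$ is an array*
$$q_{i,j}=\sum_{z=1}^mf_z(i)g_z(j),\qquad f_z,g_z\ge0,$$
*with $q_{i,j}\ge T_{i,j}$ for all $i,j$. Its mass is $\sum_{i,j}q_{i,j}$. We write $M_m(T)$ for the infimum of these masses, and $M_m(\mathbf X)$ when $T$ is the array of leverage scores of $\mathbf X$.*

Dividing an envelope by its mass gives a mixture of $m$ product distributions, which we call an *$m$-mixture*. Inequality (1) says that $M_1(\mathbf A\odot\mathbf B)\le R^2$.

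Suppose $\mathbf X\neq0$ has rank at most $R$. Let $\mathbf u_x$ be the rows of an orthonormal basis of its column space. Draw $x_1,\dots,x_s$ independently from a distribution $p$, and put
$$\mathbf G_s=\frac1s\sum_{l=1}^s\frac{\mathbf u_{x_l}\mathbf u_{x_l}^\top}{p_{x_l}}.$$
The rescaled rows form an $\epsilon$-subspace embedding when $\|\mathbf G_s-\mathbf I\|\le\epsilon$. We say that $p$ has *sampling constant* $M\ge1$ if, for all $\epsilon,\delta\in(0,1)$,
$$s\ge M\epsilon^{-2}\ln(2R/\delta)\quad\Longrightarrow\quad\Pr\big[\|\mathbf G_s-\mathbf I\|>\epsilon\big]\le\delta.\tag{4}$$
By the matrix Chernoff bound [20], an envelope of mass $M$ gives sampling constant $3M$. The converse holds up to a logarithm.

**Proposition 3.2.** *If an $m$-mixture has sampling constant $M$ for $\mathbf X$, then*
$$M_{m+1}(\mathbf X)\le1+32M\ln(32RMIJ).$$

*Proof.* Every row with $\tau_x>0$ has $p_x>0$. Otherwise $\mathbf G_s$ would converge almost surely to a matrix other than $\mathbf I$, contradicting (4). Fix such a row and let $W=\tau_x/p_x$.

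Suppose $W\ge4$, and take $s=\lfloor W/2\rfloor\ge W/4$. If $x_1=x$, then $\|\mathbf G_s\|\ge W/s\ge2$. Hence (4) with $\epsilon=1/2$ gives
$$\tau_x/W=p_x\le2Re^{-s/(4M)}\le2Re^{-W/(16M)}.$$
With $y=W/(16M)$, this reads $e^y/y\le32RM/\tau_x$. Since $y\le e^{y/2}$, we obtain
$$W\le32M\ln(32RM/\tau_x).$$
This also holds trivially when $W<4$.

Consequently $32M\ln(32RMIJ)\,p_x\ge\tau_x$ whenever $\tau_x\ge1/(IJ)$. Adding the constant array $1/(IJ)$, which is one more term of mass one, covers the remaining rows. $\square$

### 3.2 An Envelope of Mass $2R^{3/2}$

For a row $a$ of $\mathbf A$ with positive leverage score, define
$$\pi^{\mathbf A}_a(i)=(H^{\mathbf A}_{ia})^2/H^{\mathbf A}_{aa}.$$
This is a probability distribution in $i$, because $\mathbf H^{\mathbf A}$ is an orthogonal projector. We scale (1) down by $\sqrt R$ and repair the violations with products of these distributions.

**Theorem 3.3** (Improved Khatri-Rao Bound). *Let $\mathbf A\in\mathbb R^{I\times R}$ and $\mathbf B\in\mathbb R^{J\times R}$. There are $t<R^2$ pivot pairs $(i_z,j_z)$, possibly repeated, such that for all $i,j$,*
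$$\tau^{\mathbf A\odot\mathbf B}_{i,j}\le\frac1{\sqrt R}\Big(\tau_i^{\mathbf A}\tau_j^{\mathbf B}+\sum_{z=1}^t\pi^{\mathbf A}_{i_z}(i)\,\pi^{\mathbf B}_{j_z}(j)\Big).\tag{5}$$
*In particular, $M_{R^2}(\mathbf A\odot\mathbf B)\le2R^{3/2}$.*

*Proof.* Let $\mathbf U^a,\mathbf U^b$ be orthonormal bases of the column spaces of $\mathbf A,\mathbf B$, with rows $\mathbf a_i,\mathbf b_j$. The column space of the KRP lies in that of $\mathbf U^a\otimes\mathbf U^b$. So, as in [6],
$$\mathbf H^{\mathbf A\odot\mathbf B}=(\mathbf U^a\otimes\mathbf U^b)\,\boldsymbol\Pi\,(\mathbf U^a\otimes\mathbf U^b)^\top$$
for an orthogonal projector $\boldsymbol\Pi$ of rank at most $R$.

Pairs with $\mathbf a_i=0$ or $\mathbf b_j=0$ have score zero and can be ignored. For the others, put $\mathbf w_{ij}=\mathbf a_i\otimes\mathbf b_j/(\|\mathbf a_i\|\|\mathbf b_j\|)$. Then
$$\tau_{i,j}^{\mathbf A\odot\mathbf B}=\tau_i^{\mathbf A}\tau_j^{\mathbf B}\cdot\mathbf w_{ij}^\top\boldsymbol\Pi\,\mathbf w_{ij}.$$
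Inequality (1) uses $\|\boldsymbol\Pi\|\le1$. We use $\|\boldsymbol\Pi\|_F^2\le R$ instead, through Algorithm 1.

---
**Algorithm 1** Select pivots at threshold $\theta>0$.

1. Set $\mathbf E\leftarrow\boldsymbol\Pi$.
2. For each pair $(i,j)$ in turn, while $\mathbf w_{ij}^\top\mathbf E\,\mathbf w_{ij}>\theta$, record $(i,j)$ as a pivot and set $\mathbf E\leftarrow\mathbf E-\theta\,\mathbf w_{ij}\mathbf w_{ij}^\top$.
3. Return the pivots.

---

An update with unit vector $\mathbf w$ satisfies
$$\|\mathbf E-\theta\mathbf w\mathbf w^\top\|_F^2=\|\mathbf E\|_F^2-2\theta\,\mathbf w^\top\mathbf E\mathbf w+\theta^2<\|\mathbf E\|_F^2-\theta^2.$$
So the number of pivots is $t<R/\theta^2$. Updates only decrease $\mathbf E$ in the semidefinite order, so a pair that has been processed stays below the threshold. At termination, every pair therefore satisfies
$$\mathbf w_{ij}^\top\boldsymbol\Pi\,\mathbf w_{ij}\le\theta+\theta\sum_{z=1}^t\langle\mathbf w_{ij},\mathbf w_{i_zj_z}\rangle^2.$$
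Multiply by $\tau_i^{\mathbf A}\tau_j^{\mathbf B}=\|\mathbf a_i\|^2\|\mathbf b_j\|^2$. Since $\langle\mathbf a_i,\mathbf a_{i_z}\rangle=H^{\mathbf A}_{i,i_z}$, and likewise for $\mathbf B$, the $z$-th summand becomes $\pi^{\mathbf A}_{i_z}(i)\pi^{\mathbf B}_{j_z}(j)$. Taking $\theta=R^{-1/2}$ gives (5) with $t<R^2$. The mass is at most $\theta(R^2+t)\le2R^{3/2}$. $\square$

Thus an $R^2$-mixture with sampling constant $6R^{3/2}$ always exists. To draw from it, one chooses either the SPALS product distribution or a uniformly random pivot, and then draws the two indices independently.

## 4 Lower Bounds via Fast Matrix Multiplication

The lower bounds combine two observations. First, the squared entries of a single unit vector can need an envelope of mass nearly $n$, even when that vector is a matrix of rank $n$. Second, fast matrix multiplication places $n^2$ such vectors, with disjoint supports, in the span of only $n^{\omega+o(1)}$ rank-one matrices.

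### 4.1 The Hard Instances

We begin by showing that a short sum of products cannot concentrate on correlated strings.

**Lemma 4.1.** *Let $q(u,v)=\sum_{z=1}^mf_z(u)g_z(v)$ with $f_z,g_z\ge0$ on $\{\pm1\}^d$. For every $\rho\in[0,1]$,*
$$\big(\mathbb E_\rho\sqrt q\,\big)^2\le m^\rho\,\mathbb E_0\,q.$$

*Proof.* Put $\kappa=1/(1+\rho)\in[1/2,1]$ and $w_z=\mathbb Ef_z\,\mathbb Eg_z$, so that $\sum_zw_z=\mathbb E_0q$. Then
$$\big(\mathbb E_\rho\sqrt q\,\big)^{2\kappa}\le\mathbb E_\rho\,q^\kappa\le\sum_z\mathbb E_\rho\,f_z^\kappa g_z^\kappa\le\sum_zw_z^\kappa\le m^{1-\kappa}(\mathbb E_0q)^\kappa.$$
The four steps use Jensen's inequality, subadditivity of $x^\kappa$, inequality (3), and concavity of $x^\kappa$. Raise both sides to the power $1/\kappa$, and note that $(1-\kappa)/\kappa=\rho$. $\square$

A *kernel of size $n$* is a function
$$\varphi(u,v)=\sum_{F\in\mathcal F}c_F\chi_F(u)\chi_F(v),$$
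where $\mathcal F$ consists of $n$ subsets of $[d]$, the $c_F$ are nonzero, and $\sum_Fc_F^2=1$. By Parseval's identity, the array $T_\varphi=4^{-d}\varphi^2$ sums to one.

We call the kernel *flat of degree $k$* if every $F\in\mathcal F$ has size $k$ and $c_F=n^{-1/2}$. In that case $\mathbb E_\rho\varphi=\sqrt n\,\rho^k$. Any $m$-envelope $q$ of $T_\varphi$ has mass $4^d\,\mathbb E_0q$ and satisfies $\sqrt q\ge2^{-d}\varphi$. Lemma 4.1 then gives
$$M_m(T_\varphi)\ge n\rho^{2k}m^{-\rho}\qquad\text{for all }\rho\in[0,1].\tag{6}$$
In particular, for the *linear kernel* $\varphi=\langle u,v\rangle/\sqrt n$ with $d=n$, the choice $\rho=1/\ln m$ gives
$$M_m(T_\varphi)\ge\frac n{e\ln^2m}\qquad(m\ge3).\tag{7}$$

The next lemma packs many copies of a kernel into one KRP.

**Lemma 4.2.** *Let $\varphi$ be a kernel of size $n$, let $N\ge1$, and let $R=\operatorname{rk}(N,n)$. There are matrices $\mathbf A,\mathbf B$, with $R$ columns and rows indexed by $[N]\times\{\pm1\}^d$, with the following property. For every $(a,b)\in[N]^2$, the column space of $\mathbf A\odot\mathbf B$ contains the unit vector*
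$$\mathbf y^{ab}\big((a',u),(b',v)\big)=\mathbb 1[a'=a,\ b'=b]\;2^{-d}\varphi(u,v).$$
*Consequently, $M_m(\mathbf A\odot\mathbf B)\ge N^2M_m(T_\varphi)$ for every $m$.*

*Proof.* Index the inner dimension in (2) by $\mathcal F$. Let $\mathbf P_{a,u}$ be zero except in row $a$, which equals $(c_F\chi_F(u))_F$. Let $\mathbf Q_{b,v}$ be zero except in column $b$, which equals $(\chi_F(v))_F$. Define
$$A_{(a,u),r}=\alpha_r(\mathbf P_{a,u}),\qquad B_{(b,v),r}=\beta_r(\mathbf Q_{b,v}).$$
By (2), the combination of the columns of $\mathbf A\odot\mathbf B$ with coefficients $\gamma_{ab,r}$ has entries
$$(\mathbf P_{a',u}\mathbf Q_{b',v})_{ab}=\mathbb 1[a'=a,\ b'=b]\,\varphi(u,v).$$
This is $2^d\mathbf y^{ab}$.

Call the set of rows with a given $(a,b)$ a *block*. On each block the leverage scores are at least $T_\varphi$, because of the unit vector $\mathbf y^{ab}$. An $m$-envelope of the scores thus restricts to an $m$-envelope of $T_\varphi$ on each of the $N^2$ disjoint blocks. $\square$

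### 4.2 Limits on Mass and Sample Size

**Theorem 4.3** (Matrix Multiplication Barrier).

*(a) For every $n$, there are $\mathbf A,\mathbf B$ with $R=\operatorname{rk}(n,n)$ columns and $n2^n$ rows such that, for all $m\ge3$,*
$$M_m(\mathbf A\odot\mathbf B)\ge\frac{n^3}{e\ln^2m}=\frac{R^{3/\omega-o(1)}}{\ln^2m}.$$

*(b) For every $C\ge1$ and $\eta\in(0,1)$, there is a constant $C'$ with the following property. For infinitely many $R$, there are $\mathbf A,\mathbf B$ with $R$ columns and at most $R^{C'}$ rows such that*
$$M_m(\mathbf A\odot\mathbf B)\ge R^{3/\omega-\eta}\qquad\text{for all }m\le R^C.$$

*Proof.* For (a), apply Lemma 4.2 with $N=n$ and the linear kernel, and use (7).

For (b), put $\rho=\eta/(3C)$, and fix an integer $L\ge2$ with $\ln(1/\rho)/\ln L\le\eta/3$. For large $k$, take $d=Lk$ and the flat kernel on all $k$-subsets of $[d]$. Its size is $n=\binom{Lk}k\ge L^k$. Apply Lemma 4.2 with $N=n$, so that $R=\operatorname{rk}(n,n)\ge n^2\ge L^{2k}$. For large $k$,
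$$m^\rho\le R^{\eta/3},\qquad\rho^{-2k}\le R^{\eta/3},\qquad n^3\ge R^{3/\omega-\eta/3}.$$
By (6), every $m$-envelope has mass at least $n^3\rho^{2k}m^{-\rho}\ge R^{3/\omega-\eta}$. Each factor has $n2^{Lk}\le n^{L+1}\le R^{(L+1)/2}$ rows. $\square$

Since $\omega\le9/4$, the exponent $3/\omega$ is at least $4/3$. Strassen's algorithm alone already gives the superlinear exponent $\log_78$. In the other direction, suppose all two-factor KRPs had envelopes with $\exp(R^{o(1)})$ terms and mass $O(R^\sigma)$. Then part (a) gives $\omega\ge3/\sigma$. Any improvement of the exponent in Theorem 3.3 thus implies $\omega>2$.

The factors in Theorem 4.3 can be rank deficient, but this is inessential. The products $\alpha_r\beta_r$ in a shortest identity (2) are linearly independent, and the matrices $\mathbf P_{a,u}$ and $\mathbf Q_{b,v}$ span their respective spaces. So $\mathbf A\odot\mathbf B$ has full column rank. Appending the rows $\xi\mathbf I_R$ to both factors gives them full column rank too. As $\xi\to0$, the scores of the old rows converge to their old values, so the bounds persist up to a factor of two.

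**Corollary 4.4.** *Fix $C\ge1$ and $\eta\in(0,1)$. For infinitely many $R$, there is a two-factor KRP with $R$ columns and polynomially many rows on which no mixture of at most $R^C$ product distributions has sampling constant below $R^{3/\omega-\eta}$.*

*Proof.* Use Theorem 4.3(b) with parameters $C+1$ and $\eta/2$. By Proposition 3.2, a smaller sampling constant would give an envelope with at most $R^{C+1}$ terms and mass $O(R^{3/\omega-\eta}\log R)$. This is impossible for large $R$. $\square$

Guarantee (4) includes very small failure probabilities, so rare rows can affect the sampling constant. The next theorem shows that a polynomial loss remains when accuracy and success probability are fixed, although with a smaller exponent.

**Theorem 4.5** (Fixed Accuracy). *For every $C\ge1$, there are a constant $c=\Omega(1/\ln(C+1))$ and a sequence of two-factor KRPs, with $R\to\infty$ columns and polynomially many rows, such that*
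$$\Pr\big[\|\mathbf G_s-\mathbf I\|\le1/2\big]=o(1)$$
*uniformly over all $m$-mixtures with $m\le R^C$ and all $s\le R^{1+c}$.*

*Proof.* Let $\rho=(416C)^{-2}$, and let $h$ be the binary entropy of $\rho^2$ in nats. Then
$$h\le\rho^2\ln(e/\rho^2)\le4\rho^{3/2},\qquad\text{so}\qquad13C\rho h\le\rho^2/8.$$
All limits below are as $d\to\infty$.

*The instance.* Consider the nonnegative function
$$\psi(u,v)=(1+\rho^2)^{-d/2}\prod_{l=1}^d(1+\rho u_lv_l).$$
Its coefficient on $\chi_F(u)\chi_F(v)$ has square $\rho^{2|F|}/(1+\rho^2)^d$. These squares form a probability distribution under which $|F|$ is binomial with parameters $d$ and $\rho^2/(1+\rho^2)<\rho^2$.

Let $\varphi$ be the kernel obtained by keeping the terms with $|F|\le\rho^2d$ and renormalizing. The law of large numbers gives $\mathbb E_0(\varphi-\psi)^2=o(1)$. By Cauchy–Schwarz,
$$\mathbb E_0|\varphi^2-\psi^2|=o(1).\tag{8}$$
The size $n$ of $\varphi$ satisfies $2^{\lfloor\rho^2d\rfloor}\le n\le e^{hd}$.

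Apply Lemma 4.2 with $N=n^6$. Each factor has $N2^d$ rows, which is polynomial in $R$. Coppersmith's theorem gives $N^2=R^{1-o(1)}$. Also $R\le n^{13}\le e^{13hd}$, so $m^\rho\le e^{\rho^2d/8}$.

Put $c=\rho^2/(200h)\ge1/(200\ln(e/\rho^2))$. Since $e^{\rho^2d/8}\ge R^{\rho^2/(104h)}$, for large $d$ we have
$$s\le R^{1+c}\le N^2e^{\rho^2d/8}.$$

*A poorly sampled block.* Given the mixture $p$, choose a block $(a,b)$ of probability at most $N^{-2}$. Define $q(u,v)=s\,4^d\,p_{(a,u),(b,v)}$. This is a sum of $m$ nonnegative products, and $\mathbb E_0q\le s/N^2\le e^{\rho^2d/8}$. By Lemma 4.1 and $\ln(1+\rho^2)\ge\rho^2/2$,
$$\big(\mathbb E_0\,\psi\sqrt q\,\big)^2=(1+\rho^2)^{-d}\big(\mathbb E_\rho\sqrt q\,\big)^2\le e^{-\rho^2d/2}\,m^\rho\,\mathbb E_0q\le e^{-\rho^2d/4}.\tag{9}$$

*Failure of the embedding.* The sample estimates $\|\mathbf y^{ab}\|^2=1$ by $Y=\sum\varphi^2/q$, where the sum runs over the sampled rows in the block. Let $Y'$ be the sum of those terms that are at most $3/2$. By (8) and (9),
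$$\mathbb EY'\le\mathbb E_0\min\{\varphi^2,\tfrac32q\}\le\mathbb E_0|\varphi^2-\psi^2|+\sqrt{3/2}\;\mathbb E_0\,\psi\sqrt q=o(1).$$
If $\|\mathbf G_s-\mathbf I\|\le1/2$, then $1/2\le Y\le3/2$, and hence $Y'=Y\ge1/2$. By Markov's inequality, this has probability $o(1)$. $\square$

### 4.3 Extension to Tucker Decomposition

For a tensor with $K+1$ modes and all Tucker ranks equal to $R$, a factor update in ALS has design matrix
$$\mathbf X=(\mathbf A^{(1)}\otimes\cdots\otimes\mathbf A^{(K)})\,\mathbf Z,\qquad\mathbf A^{(k)}\in\mathbb R^{I_k\times R},\quad\mathbf Z\in\mathbb R^{R^K\times R},\tag{10}$$
where $\mathbf Z$ is the matricized core. We define envelopes as before, using products of $K$ nonnegative functions. The Kronecker product scores of [6] give $M_1(\mathbf X)\le R^K$. Here we can determine the best exponent, and the optimal mass is the geometric mean of $R^K$ and $R$, up to logarithms.

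**Theorem 4.6.** *Let $K\ge2$. Every matrix of the form (10) satisfies $M_{R^K}(\mathbf X)\le2R^{(K+1)/2}$. For every perfect square $R$, some matrix of this form, with all $I_k\le2^R$, satisfies*
$$M_m(\mathbf X)\ge\frac{R^{(K+1)/2}}{(e\ln^2m)^{\lfloor K/2\rfloor}}\qquad\text{for all }m\ge3.$$

*Proof.* The proof of Theorem 3.3 uses only that the column space has dimension at most $R$ and lies in that of the Kronecker product. Run it with $K$-fold Kronecker products of normalized rows, and with $\theta=R^{-(K-1)/2}$. It returns $t<R/\theta^2=R^K$ pivots and an envelope of mass at most $\theta(R^K+t)\le2R^{(K+1)/2}$.

For the lower bound, we first show that arrays $T,T'$ on disjoint sets of modes satisfy
$$M_m(T\otimes T')\ge M_m(T)\,M_m(T').\tag{11}$$
Let $q$ be an $m$-envelope of $T\otimes T'$. Fixing the index $x$ of $T$ gives $\sum_{x'}q(x,x')\ge T(x)M_m(T')$. As a function of $x$, the left side is again a sum of $m$ nonnegative products. This proves (11).

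Write $R=n^2$. We use three components.

- *Identity, one mode.* The factor is $\mathbf I_R$. All $R$ scores equal one, so $M_m=R$.
- *Matrix product, two modes.* Both factors have rows $\mathbf e_a\otimes u$ for $a\in[n]$ and $u\in\{\pm1\}^n$. Core column $(a,b)$ is $\sum_{l\le n}(\mathbf e_a\otimes\mathbf e_l)\otimes(\mathbf e_b\otimes\mathbf e_l)$. The resulting $R$ columns are proportional to the vectors $\mathbf y^{ab}$ for the linear kernel. Applying (7) to each block gives $M_m\ge R^{3/2}/(e\ln^2m)$.
- *Inner product, two modes.* Both factors have rows $u\in\{\pm1\}^R$, and the single core column is $\sum_{l\le R}\mathbf e_l\otimes\mathbf e_l$. By (7), $M_m\ge R/(e\ln^2m)$.

For even $K$, take the Kronecker product of one matrix product component and $(K-2)/2$ inner product components. For odd $K$, take one identity component and $(K-1)/2$ inner product components. Either result has the form (10). Leverage scores multiply under Kronecker products [6, Theorem 4.2], so (11) gives the bound. $\square$

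## 5 Related Works

Inequality (1) and its $K$-factor version, of mass $R^K$, are due to Cheng et al. [6]. Larsen and Kolda [13] developed the same product bound into a practical sampler with relative-error guarantees. Product sampling for Tucker decomposition appears in [9, 14]. For special column subsets of Kronecker products, Malik et al. [16] give efficient exact samplers. We know of no earlier work that bounds the best mass of a low-rank envelope for general KRPs or Tucker design matrices, or that relates it to $\omega$.

A different line of work draws each index conditionally on the earlier ones [3, 15, 19, 21]. In particular, Bharadwaj et al. [3] sample the exact leverage distribution of a two-factor KRP in time $O(R^2\log\max(I,J,R))$ per row, so $O(R\log R)$ rows give a constant-accuracy embedding. Theorem 3.3 does not improve that sample count. Our lower bounds explain why such samplers need more than a small table of product distributions: by Theorem 4.5, no polynomial-size mixture matches them, however much preprocessing is spent on finding it.

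Several ingredients are borrowed. The potential argument for Algorithm 1 is a one-sided version of the one in the weak regularity lemma of Frieze and Kannan [11]. Using hypercontractivity to control product sets under correlated distributions goes back to Ahlswede and Gács [1]. Gaps between the rank of a matrix and the nonnegative rank of its entrywise square are known from extension complexity [10] and quantum correlation generation [12]. The low-rank approximation of the square root of a distribution in Theorem 4.5 follows an idea of Ambainis et al. [2].

Those gaps concern a single matrix. They do not by themselves give a superlinear mass bound, since the squared entries of one unit vector in a KRP column space always have an $R$-envelope of mass at most $R$. (Apply Cauchy–Schwarz to its singular value decomposition.) The additional step here is Lemma 4.2, which lets many hard vectors share the same rank-one terms.

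## 6 Discussion

The mass $R^2$ in SPALS is optimal only among rank-one estimates. At polynomial rank, the optimal exponent for two factors is exactly $3/2$ for Tucker design matrices, and lies between $3/\omega\ge4/3$ and $3/2$ for KRPs.

We have not closed the latter gap. The two bounds coincide only if $\omega=2$. The preprint [22] reports that $\omega\ge9/4$ has also been proved. We have not verified this and do not use it. If it holds, our lower bound has exponent exactly $4/3$.

Our upper bound is structural. Algorithm 1 runs in polynomial time, but it scans all $IJ$ pairs, so we do not claim a faster ALS iteration. It remains open whether the envelope can be built in time nearly linear in $I+J$, and whether far fewer than $R^2$ terms suffice. The best exponent at fixed accuracy and success probability is also open.

## References

[1] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 1976.

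[2] A. Ambainis, L. Schulman, A. Ta-Shma, U. Vazirani, and A. Wigderson. The quantum communication complexity of sampling. *SIAM Journal on Computing*, 2003.

[3] V. Bharadwaj, O. A. Malik, R. Murray, L. Grigori, A. Buluç, and J. Demmel. Fast exact leverage score sampling from Khatri-Rao products with applications to tensor decomposition. In *NeurIPS*, 2023.

[4] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 1970.

[5] P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[6] D. Cheng, R. Peng, I. Perros, and Y. Liu. SPALS: Fast alternating least squares via implicit leverage scores sampling. In *NIPS*, 2016.

[7] D. Coppersmith. Rapid multiplication of rectangular matrices. *SIAM Journal on Computing*, 1982.

[8] M. L. Doğan, V. Lysikov, K. Sakabe, and M. Walter. Tensor value and the 9/4 bound for matrix multiplication. arXiv:2611.09716, 2026.

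[9] M. Fahrbach, T. Fu, and M. Ghadiri. Subquadratic Kronecker regression with applications to tensor decomposition. In *NeurIPS*, 2022.

[10] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 2015.

[11] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[12] R. Jain, Y. Shi, Z. Wei, and S. Zhang. Efficient protocols for generating bipartite classical distributions and quantum states. *IEEE Transactions on Information Theory*, 2013.

[13] B. W. Larsen and T. G. Kolda. Practical leverage-based sampling for low-rank tensor decomposition. *SIAM Journal on Matrix Analysis and Applications*, 2022.

[14] L. Ma and E. Solomonik. Fast and accurate randomized algorithms for low-rank tensor decompositions. In *NeurIPS*, 2021.

[15] O. A. Malik. More efficient sampling for tensor decomposition with worst-case guarantees. In *ICML*, 2022.

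[16] O. A. Malik, Y. Xu, N. Cheng, S. Becker, A. Doostan, and A. Narayan. Fast algorithms for least square problems with Kronecker lower subsets. arXiv:2209.05662, 2022.

[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[19] Z. Song, D. P. Woodruff, and P. Zhong. Relative error tensor low rank approximation. In *SODA*, 2019.

[20] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[21] D. P. Woodruff and A. Zandieh. Leverage score sampling for tensor product matrices in input sparsity time. In *ICML*, 2022.

[22] Worst-case to average-case reductions for linear algebra: Optimal, simple, and general. arXiv:2612.21504, 2026.
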